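\documentclass[oneside,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Lnorm}[2]{\lVert #1 \rVert_{L_{#2}}}

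\title{Efficient Contrastive PAC Learning\\ Beyond the Euclidean Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which distances admit efficient contrastive PAC learning of linear representations. The semi-definite program of Shen (2025) handles the $\ell_2$-distance, and it relies on the squared distance being a polynomial. We show that no such identity is needed when negative examples are sampled in the usual way, as independent copies of the positive ones. Suppose that a constant contrastive margin holds outside a sufficiently rare event. Then for every real $p \geq 2$, linear programming learns under the $\ell_p$-distance to any constant accuracy in polynomial time, whatever the distribution of positive pairs and the dimension of the representation. The learner tolerates label noise, extends to polynomial representations, and handles the $\ell_1$-distance when the representation is nonnegative. For signed representations we prove a matching lower bound: for every $1 \leq p < 2$, statistical query algorithms need superpolynomial resources to beat random guessing by a constant, even on data generated from latent classes.
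\end{abstract}

\section{Introduction}

A contrastive learner sees an anchor $x$, a positive example $y$ and a negative example $z$, and must find a notion of similarity that places $y$ nearer to $x$. In practice, $x$ and $y$ are two views of one object, while $z$ is borrowed from another, independently drawn pair \cite{oord,simclr}. Much of the theory concerns the number of samples. Arora et al.\ \cite{arora} proved generalization bounds in a model with latent classes. Alon et al.\ \cite{alon} determined, up to logarithms, the PAC sample complexity of $\ell_p$-distances on finite domains for integer $p$. Subsequent work has studied the effect of a margin \cite{aclm} and the limitations of low-dimensional embeddings \cite{acl}.

Shen \cite{shen} took up the question of running time. For linear representations $x \mapsto Wx$ under the $\ell_2$-distance, the squared distance is linear in $W\trans W$, and Shen used this to obtain an efficient PAC learner from a semi-definite program. That work asks whether a more general approach can treat other distances, and expects a positive answer for $\ell_1$. It also asks about nonlinear representations and about noise.

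The same linearization works whenever $p$ is an even integer. It has no analogue for any other finite $p$, because polynomials of bounded degree cannot estimate the $\ell_p$-norm within any constant factor (Remark~\ref{rem:indep}). One can approximate $|t|^p$ on an interval and apply kernel methods, as in \cite{gkkt}. The cost is then exponential in a power of the ratio between the size of the weights times the size of the inputs and the margin, a ratio that typically grows with the dimension.

In this paper, we exploit the way in which negatives are sampled. We keep the distribution of positive pairs arbitrary and require that the negative be an independent copy of the positive. Let $f: \R^d \to \R^{d'}$ be an unknown representation and $\norm{\cdot}$ a norm on $\R^{d'}$. The target concept is
\[
h^*(x, y_1, y_2) = \sign\big( \norm{f(x) - f(y_2)} - \norm{f(x) - f(y_1)} \big), \qquad \sign(0) := 1.
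\]

\begin{definition}[Contrastive PAC learning with independent negatives]\label{def:model}
An adversary fixes $f$ and a distribution $\pi$ on $\R^d \times \R^d$. An instance $(x, y_1, y_2)$ is generated by drawing $(x, y) \sim \pi$, drawing $z$ independently from the distribution of $y$, and listing $y, z$ in uniformly random order. The learner receives independent labeled instances from a fixed distribution under which the label $b \in \{-1, 1\}$ differs from $h^*(x,y_1,y_2)$ with probability at most $\nu$. It may output any hypothesis $\hat h$, and its error rate is $\err(\hat h) := \Pr(\hat h \neq h^*)$ on a fresh instance.
\end{definition}

The case $\nu = 0$ is the realizable setting. The \emph{latent-class model} of \cite{arora} is the special case in which one draws a class and then draws $x$ and $y$ independently from it. We measure the margin against the radius of the embedded data, and place no bound on the weights or the inputs.

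\begin{definition}[Contrastive $(C, \gamma, \tau)$-margin condition]\label{def:margin}
The condition holds if $\norm{f(x)} \leq 1$ and $\norm{f(y)} \leq 1$ almost surely, and
\begin{equation}\label{eq:margin}
\norm{f(x) - f(z)} \geq C \cdot \norm{f(x) - f(y)} + \gamma
\end{equation}
with probability at least $1 - \tau$.
\end{definition}

The parameter $\tau$ allows, in particular, for negatives that happen to fall in the class of the anchor.

\subsection{Main results}

Our first result covers every real $p \geq 2$.

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:informal}
For each $2 \leq p < \infty$ there are constants $C_p, c_p > 0$ with the following property. If a linear representation satisfies the $(C_p, \gamma, \tau)$-margin condition under the $\ell_p$-distance, then linear programming finds, with high probability, a hypothesis with
\[
\err(\hat h) \leq \epsilon + 5\nu + O\big(\gamma^{-p/2} \tau^{c_p}\big)
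\]
in time $d^{O(\gamma^{-2p} \log(1/\epsilon))}$. For the $\ell_1$-distance and a linear representation that is nonnegative on the data, the $(C_1/\gamma, \gamma, \tau)$-margin condition, with $C_1$ an absolute constant, gives error $\epsilon + 5\nu + O(\tau^{1/8}/\gamma)$ in time $d^{O(\gamma^{-4} \log(1/\epsilon))}$.
\end{theorem}

Thus, for fixed margin and accuracy, the running time is polynomial in $d$ and does not depend on $d'$. When $\nu=0$ and $\tau \leq \poly(\gamma\epsilon)$, this is a PAC guarantee. The second statement includes the total variation distance between probability vectors that depend linearly on the input. The formal theorem allows polynomial representations and a larger family of norms. In all these cases the algorithm is the same, and it does not need to know the norm.

The restriction to nonnegative representations for $\ell_1$ is essential, at least for statistical query (SQ) algorithms.

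\begin{theorem}[Theorem~\ref{thm:hard}, informal]
Fix $1 \leq p < 2$ and any $C \geq 1$. No SQ algorithm with polynomially many queries of inverse-polynomial tolerance learns linear representations under the $\ell_p$-distance with error $0.49$. This holds in the noiseless latent-class model, under the $(C, 1/4, \exp(-d^{\Omega(1)}))$-margin condition.
\end{theorem}

With independent negatives, then, the dividing line is $p = 2$, and the parity of $p$ plays no role. The expectation of \cite{shen} about $\ell_1$ is confirmed for nonnegative representations and fails for signed ones in the SQ model.

We note what Theorem~\ref{thm:informal} costs relative to the Euclidean result of \cite{shen}. It needs independent negatives and a constant factor $C_p$ in the margin. Its running time is quasi-polynomial in $1/\epsilon$, with an exponent that grows as $\gamma \to 0$. It also outputs a similarity score rather than a matrix $W$.

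\subsection{Overview of our techniques}

The algorithm minimizes a hinge loss over polynomials in the pair $(x, y)$, in the spirit of polynomial regression \cite{kkms}. The work lies in proving that some nonnegative polynomial of constant degree is large on most positive pairs and has small mean on independent pairs. This polynomial depends on the distribution and does not approximate the distance. That one can tell near pairs from random pairs more easily than estimate distances is the principle behind data-dependent hashing \cite{annrw,knt} and average-distortion sketching \cite{bao}. Those methods are given the metric. Ours is hidden, which is why we need the test to be a polynomial.

Write $u = f(x)$ and $v = f(y)$, and take $p = 3$ for illustration. Quadratic forms miss the part of the $\ell_3$-norm that lies in rare, large coordinates. Fourth powers see this part, but we have no control of their means. The product $u_i^2 v_i^2$ avoids both problems. It acts as a fourth power on large coordinates that $u$ and $v$ share, whereas its mean on an independent pair involves only second moments.

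We use this observation in dual form. If no good polynomial exists, then on a noticeable part of $\pi$ all products $h_1(u) h_2(v)$ of nonnegative polynomials have mean no larger than on independent pairs. We reweight this part by a power of such a product, chosen so that further reweighting gains almost nothing. The step is a density increment, in the spirit of \cite{bks,km}. For the reweighted pair, the observation above forces near equality between two different moments of each coordinate, and uniform convexity then places the pair in a small ball. Independent negatives land in that ball too often for \eqref{eq:margin} to hold. Reweighting by a power \emph{below one} is what guarantees that the ball is also heavy under the original distribution.

For $p < 2$, the second moments can be carried by events that are negligible in $L_p$. We use such events to cancel every low-order correlation between an anchor and its positive. The construction starts from a Boolean function that is close in $L_p$ both to a polynomial of very low degree and to a function supported on very high degrees. The underlying phenomenon, that $L_p$ with $p<2$ distorts degrees by a constant factor which can be iterated, is also behind the counterexample of Heilman and Ivanisvili \cite{hi} to the heat-smoothing conjecture. We need a different statement and prove it directly.

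\subsection{Roadmap}

Section~\ref{sec:setup} introduces the family of norms and the standard tools that we use. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:setup}

For a scalar random variable $A$ we write $\Lnorm{A}{q} = (\EXP |A|^q)^{1/q}$. The symbol $\norm{\cdot}$ without a subscript is the norm on $\R^{d'}$. We write $t_+ = \max\{t, 0\}$, and $\mu(g)$ for the mean of $g$ under $\mu$.

\begin{definition}[Regular norm]
Let $q$ be $1$ or a positive even integer, and let $q < r < 2q$. A norm on $\R^{d'}$ is \emph{$(q, r)$-regular} if $\norm{w} \leq \norm{w'}$ whenever $|w_i| \leq |w'_i|$ for all $i$, and every bounded random vector $w$ satisfies
\begin{align}
\big\lVert (\Lnorm{w_i}{q})_i \big\rVert &\leq (\EXP \norm{w}^q)^{1/q}, \label{eq:convex}\\
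(\EXP \norm{w}^r)^{1/r} &\leq \big\lVert (\Lnorm{w_i}{r})_i \big\rVert. \label{eq:concave}
\end{align}
\end{definition}

These are the usual $q$-convexity and $r$-concavity of a lattice norm, with constant one. By Minkowski's inequality, the $\ell_p$-norm satisfies them when $q \leq p \leq r$. Hence every $\ell_p$-norm with $p<\infty$ is regular: take
\begin{equation}\label{eq:qr}
q = \begin{cases} 1 & \text{if } 1 \leq p < 2,\\ 2\lfloor p/2 \rfloor & \text{if } p \geq 2, \end{cases} \qquad r = q + p/2.
\end{equation}
Mixed norms $\ell_{p_1}(\ell_{p_2})$ with $p_1, p_2 \in [q, r]$ are further examples.

We use three standard facts. The first is uniform convexity \cite{bcl}: for $1 < s \leq 2$,
\begin{equation}\label{eq:bcl}
\Lnorm{F + G}{s}^2 + \Lnorm{F - G}{s}^2 \geq 2 \Lnorm{F}{s}^2 + 2(s-1) \Lnorm{G}{s}^2.
\end{equation}
The second is the minimax theorem \cite{sion}: $\inf_{Y} \max_{X} = \max_{X} \inf_{Y}$ for a function that is affine and continuous in each argument, when $X$ is compact and convex and $Y$ is convex. The third is that, with probability $1-\delta$, a sample of size $O((m + \log(1/\delta))/\epsilon^2)$ estimates the probabilities of all halfspaces of $\R^m$ to within $\epsilon$ \cite{ab}.

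An SQ algorithm \cite{kearns} accesses the data only by submitting functions from labeled instances to $[-1, 1]$. For each of them it receives the mean, up to an adversarial additive error called the tolerance. For functions on $\{-1,1\}^n$, norms refer to the uniform distribution unless stated otherwise, and the \emph{level} of a Fourier character is the number of its variables.

\section{Algorithms and Performance Guarantees}\label{sec:alg}

Throughout this section the norm is $(q, r)$-regular, $\gamma \in (0, 1]$, and the coordinates of $f$ are polynomials of degree at most $\Delta$. If $q = 1$, we also assume that $f(x)$ and $f(y)$ are almost surely nonnegative in every coordinate. Constants in $O(\cdot)$ depend only on $q$ and $r$.

Let $\phi(x)$ be the vector of all monomials of degree at most $k\Delta$ in $x$, where $k$ is a parameter. A matrix $G$ defines the score $S_G(x, y) = \phi(x)\trans G \phi(y)$. The algorithm is as follows.

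\begin{enumerate}
\item Draw $2n$ samples $(x_i, y_{i1}, y_{i2}, b_i)$. Let $\hat y_i$ be the candidate that $b_i$ declares closer to $x_i$. Solve the linear program
\begin{equation}\label{eq:lp}
\min_G \ \frac1n \sum_{i=1}^n \big(1 - S_G(x_i, \hat y_i)\big)_+ + \frac1n \sum_{i=1}^n S_G(x_{n+i}, y_{i1})_+ .
\end{equation}
\item Run Step~1 independently $\lceil \log_2(2/\delta) \rceil$ times, and let $\hat S$ be the score with the smallest optimal value.
\item Output $\hat h(x, y_1, y_2) = \sign\big(\hat S(x, y_1) - \hat S(x, y_2)\big)$.
\end{enumerate}

The pairs in the second sum of \eqref{eq:lp} have exactly the distribution of $(x, z)$. They do not involve the labels, so label noise cannot affect them.

For the analysis, let $\Omega$ be the unit ball of $\norm{\cdot}$, intersected with the nonnegative orthant if $q = 1$. Let $\calP_j$ be the set of polynomials on $\R^{d'}$ of degree at most $j$ that are nonnegative on $\Omega$. Put
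\[
\theta := \frac{r}{2q} \in (1/2, 1).
\]

\subsection{Close pairs without polynomial correlations}

We show that if a random pair has no positive correlation detectable by $\calP_q$, then it violates the margin inequality with noticeable probability. We begin with one coordinate.

\begin{lemma}\label{lem:stable}
Let $A \geq 0$ be a bounded random variable and $a = \Lnorm{A}{q}$. Then
\[
\Lnorm{A - a}{r}^{2q} \leq \frac{2q}{r - q} \big( \Lnorm{A}{r}^{2q} - a^{2q} \big).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:bcl} with $s = r/q$, $F = (A^q + a^q)/2$ and $G = (A^q - a^q)/2$. Since $\Lnorm{F}{s} \geq \EXP F = a^q$, we get $\Lnorm{A}{r}^{2q} - a^{2q} \geq \frac{s-1}{2} \Lnorm{A^q - a^q}{s}^2$. Finally, $|A - a|^q \leq |A^q - a^q|$.
\end{proof}

\begin{lemma}\label{lem:scalar}
There is a constant $C_0 = C_0(q, r) \geq 1$ such that the following holds with $\Lambda = C_0$ for even $q$ and $\Lambda = C_0/\gamma$ for $q = 1$. Let $u, v$ be bounded real random variables, nonnegative if $q = 1$. Put $\sigma = \Lnorm{u - \EXP u}{q}$ and $A_t = \sqrt{|u - t| \cdot |v - t|}$. Let $T = \{0\}$ if $q = 1$, and $T = \{\EXP u, \EXP u + \sigma\}$ otherwise. Suppose that
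\[
\Lnorm{u - v}{q} \leq \beta \qquad \text{and} \qquad \Lnorm{A_t}{r} \leq \Lnorm{u - t}{q} + \beta \quad \text{for all } t \in T.
\]
Then there are a number $m$ and a bounded random variable $B \geq 0$ with
\[
|u - m| \leq B + |u - v| \qquad \text{and} \qquad \Lnorm{B}{r} \leq \frac{\gamma}{8} \Lnorm{u}{q} + \Lambda \beta .
\]
\end{lemma}
\begin{proof}
Since $A_t$ lies between $|u - t|$ and $|v - t|$, we have
\begin{equation}\label{eq:between}
\big| A_t - |u - t| \big| \leq |u - v|.
\end{equation}
Hence $a_t := \Lnorm{A_t}{q}$ is within $\beta$ of $\Lnorm{u - t}{q}$, and Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:stable}
\Lnorm{A_t - a_t}{r}^{2q} \leq \frac{2q}{r - q} \big( (a_t + 2\beta)^{2q} - a_t^{2q} \big), \qquad t \in T.
\end{equation}

If $q = 1$, take $m = a_0$ and $B = |A_0 - a_0|$. The first claim follows from \eqref{eq:between} and $u \geq 0$. By \eqref{eq:stable},
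\[
\Lnorm{B}{r}^2 \leq \frac{8}{r-1} \big( \Lnorm{u}{1} \beta + 2\beta^2 \big) \leq \Big( \frac{\gamma}{8} \Lnorm{u}{1} + \frac{32 \beta}{(r-1)\gamma} \Big)^2 .
\]

If $q$ is even, take $m = \EXP u$ and $B = A_m$. The first claim again follows from \eqref{eq:between}, and $\Lnorm{B}{r} \leq \sigma + \beta$. It remains to prove $\sigma = O(\beta)$. We may assume $\sigma>0$, and after translating and scaling that $\EXP u = 0$ and $\sigma = 1$. We must bound $\beta$ from below, so suppose $\beta \leq 1$ and write $\beta' = \beta^{1/(2q)}$.

For $t \in \{0, 1\}$ we have $a_t \leq 3$. As $r > q \geq 2$, \eqref{eq:between} and \eqref{eq:stable} give $\Lnorm{\,|u - t| - a_t}{2} = O(\beta')$. By Cauchy--Schwarz, $\Lnorm{(u - t)^2 - a_t^2}{1} = O(\beta')$. The identity $2u = u^2 - (u-1)^2 + 1$ now shows that $u$ is within $O(\beta')$ of a constant in $L_1$. Since $\EXP u = 0$, this means $\Lnorm{u}{1} = O(\beta')$. Therefore
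\[
1 - \beta \leq a_0 \leq \Lnorm{u}{1} + \Lnorm{\,|u| - a_0}{1} = O(\beta'),
\]
which bounds $\beta$ below by a positive constant.
\end{proof}

With $\Lambda$ as in Lemma~\ref{lem:scalar}, we fix for the rest of this section
\begin{equation}\label{eq:params}
C := 44 \Lambda, \qquad \eta := \Big( \frac{\gamma}{1600 \Lambda} \Big)^{2q}.
\end{equation}

\begin{lemma}\label{lem:collide}
Let $(u, v)$ be a random pair in $\Omega \times \Omega$, and let $(u', v')$ be an independent copy. Suppose that there are probability measures $\mu_1, \mu_2$ on $\Omega$ such that
\begin{equation}\label{eq:nogain}
\EXP \big( g_1(u) g_2(v) \big)^\theta \leq (1 + \eta) \big( \mu_1(g_1) \mu_2(g_2) \big)^\theta \qquad \text{for all } g_1, g_2 \in \calP_q.
\end{equation}
Then the event $V := \{ \norm{u - v'} < C \norm{u - v} + \gamma \}$ has probability at least $(\gamma / (12 C))^q$.
\end{lemma}
\begin{proof}
\emph{Step 1: bounded polynomials.} Let $P$ have degree at most $q$ and satisfy $|P| \leq 1$ on $\Omega$. Apply \eqref{eq:nogain} to $g_1 = 1 + sP$ and $g_2 = 1$, where $s = \pm\sqrt{\eta}$. For $|w| \leq 1/2$ we have $1 + \theta w - w^2 \leq (1 + w)^\theta \leq 1 + \theta w$. It follows that $\theta s (\EXP P(u) - \mu_1(P)) \leq 3\eta$, and hence
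\begin{equation}\label{eq:bounded}
|\EXP P(u) - \mu_1(P)| \leq 6 \sqrt{\eta}.
\end{equation}
The same holds for $v$ and $\mu_2$.

\emph{Step 2: coordinate moments.} Let $t = 0$ if $q = 1$. Otherwise let $t$ be either of the vectors $\EXP u$ and $\EXP u + \sigma$, where $\sigma_i = \Lnorm{u_i - \EXP u_i}{q}$. By \eqref{eq:convex}, $\norm{\sigma} \leq 2$, so $\norm{t} \leq 3$. The polynomials $P_i(w) = (w_i - t_i)^q$ belong to $\calP_q$. Define
\[
\kappa_i = |\EXP P_i(u) - \mu_1(P_i)|^{1/q}, \qquad \kappa'_i = |\EXP P_i(v) - \mu_2(P_i)|^{1/q}.
\]
The function $N(w) = \norm{(|w_i|^{1/q})_i}^q$ is a norm. Indeed, its triangle inequality follows from monotonicity and from \eqref{eq:convex}, applied to a uniform choice between $((2|w_i|)^{1/q})_i$ and $((2|w'_i|)^{1/q})_i$. For $w \in \Omega$ we have $N((P_i(w))_i) = \norm{w - t}^q \leq 4^q$. So \eqref{eq:bounded} applies to $4^{-q} \sum_i c_i P_i$ for every $c$ in the dual unit ball of $N$. Maximizing over $c$ gives $\norm{\kappa}^q \leq 6 \cdot 4^q \sqrt{\eta}$, and likewise for $\kappa'$. Thus
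\begin{equation}\label{eq:kappa}
\norm{\kappa}, \ \norm{\kappa'} \leq 24 \eta^{1/(2q)}.
\end{equation}

\emph{Step 3: concentration.} Put $\alpha_i = \Lnorm{u_i - v_i}{q}$ and $\bar\alpha = (\EXP \norm{u - v}^q)^{1/q}$, so that $\norm{\alpha} \leq \bar\alpha$ by \eqref{eq:convex}. Apply \eqref{eq:nogain} to $g_1 = g_2 = P_i$ and take $r$-th roots. Since $q\theta = r/2$,
\begin{align*}
\big\lVert \sqrt{|u_i - t_i| \cdot |v_i - t_i|} \big\rVert_{L_r} &\leq (1 + \eta) \big( \mu_1(P_i) \mu_2(P_i) \big)^{1/(2q)}\\
&\leq (1 + \eta) \big( \Lnorm{u_i - t_i}{q} + \alpha_i + \kappa_i + \kappa'_i \big) \leq \Lnorm{u_i - t_i}{q} + \beta_i(t),
\end{align*}
where $\beta_i(t) := \eta \Lnorm{u_i - t_i}{q} + 2(\alpha_i + \kappa_i + \kappa'_i)$. Let $\beta_i$ be the sum of $\beta_i(t)$ over the one or two choices of $t$. Then $\beta_i \geq \alpha_i$, and \eqref{eq:convex} and \eqref{eq:kappa} give $\norm{\beta} \leq 4\bar\alpha + 200 \eta^{1/(2q)}$.

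Lemma~\ref{lem:scalar}, applied to each coordinate, yields a vector $m$ and a random vector $B$ with $\norm{u - m} \leq \norm{B} + \norm{u - v}$. By \eqref{eq:concave}, \eqref{eq:convex} and \eqref{eq:params},
\[
(\EXP \norm{B}^q)^{1/q} \leq (\EXP \norm{B}^r)^{1/r} \leq \frac{\gamma}{8} + \Lambda \norm{\beta} \leq \frac{\gamma}{4} + 4 \Lambda \bar\alpha .
\]
Using $\norm{u - v'} \leq \norm{u - m} + \norm{u' - m} + \norm{u' - v'}$, we conclude that
\begin{equation}\label{eq:conc}
(\EXP \norm{u - v'}^q)^{1/q} \leq \frac{\gamma}{2} + 11 \Lambda \bar\alpha = \frac{\gamma}{2} + \frac{C \bar\alpha}{4}.
\end{equation}

\emph{Step 4: violations.} Pointwise, $C \norm{u - v} + \gamma \leq \norm{u - v'} + 3C \cdot \mathbf{1}_V$. The $L_q$-norm of the left-hand side is at least $\max\{C\bar\alpha, \gamma\} \geq C\bar\alpha/4 + 3\gamma/4$. Together with \eqref{eq:conc}, this gives $3C \Pr(V)^{1/q} \geq \gamma/4$.
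\end{proof}

\subsection{A polynomial score with small hinge loss}

From now on, $u = f(x)$, $v = f(y)$ and $v' = f(z)$. Define
\begin{equation}\label{eq:taubar}
\bar\tau := (12 C / \gamma)^{q/2} \cdot \tau^{(1 - \theta)/2}.
\end{equation}
The next proposition is the core of the analysis. Its degree bound depends neither on the dimensions nor on $\pi$.

\begin{proposition}\label{prop:score}
Assume the $(C, \gamma, \tau)$-margin condition. Let $\epsilon \in (0, 1)$, $J = \lceil 2\eta^{-1} \ln(1/\epsilon) \rceil$ and $k = qJ$. Let $\calK$ be the cone of finite sums of products $h_1(u) h_2(v)$ with $h_1, h_2 \in \calP_k$. Then
\[
\lambda := \inf_{S \in \calK} \Big\{ \EXP \big(1 - S(u, v)\big)_+ + \EXP S(u, v') \Big\} \leq \max\{\epsilon, \bar\tau\}.
\]
\end{proposition}
\begin{proof}
Suppose $\lambda > \epsilon$. We have $\EXP (1 - S)_+ = \max_a \EXP[ a (1 - S)]$, where $a$ ranges over the weak$^*$ compact convex set $\{ a \in L_\infty(\pi) : 0 \leq a \leq 1\}$. By the minimax theorem, a single $a$ satisfies $\EXP[ a (1 - S(u, v))] + \EXP S(u, v') \geq \lambda$ for all $S \in \calK$. Taking $S = 0$, and then large multiples of a product, we obtain
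\begin{equation}\label{eq:dual}
\EXP a \geq \lambda, \qquad \EXP\big[ a \, h_1(u) h_2(v) \big] \leq \EXP h_1(u) \cdot \EXP h_2(v) \quad \text{for all } h_1, h_2 \in \calP_k.
\end{equation}
Here we used that $v'$ is independent of $u$ and distributed as $v$.

For $0 \leq j \leq J$, let $M_j$ be the supremum of
\[
\Phi(h_1, h_2) := \EXP\big[ a \, (h_1(u) h_2(v))^\theta \big]
\]
over $h_1, h_2 \in \calP_{qj}$ with $\EXP h_1(u) = \EXP h_2(v) = 1$. Since $a \leq a^\theta$, Jensen's inequality and \eqref{eq:dual} give
\[
\lambda \leq M_0 \leq M_1 \leq \dots \leq M_J \leq 1.
\]
As $(1 + \eta)^J \geq 1/\epsilon > 1/\lambda$, some $j < J$ has $M_{j+1} < (1 + \eta) M_j$. Choose $h_1, h_2$ admissible for $M_j$ whose value $\Phi := \Phi(h_1, h_2)$ is at least $M_{j+1}/(1 + \eta)$. We may also assume $\Phi \geq \lambda$, since otherwise the constant pair is a better choice.

Let $\tilde\pi$ be the probability measure with density
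\[
\rho := a \, (h_1(u) h_2(v))^\theta / \Phi
\]
with respect to $\pi$. Let $\mu_1$ and $\mu_2$ be the distributions of $u$ and $v$ under $\pi$, reweighted by $h_1$ and $h_2$ respectively. Take $g_1, g_2 \in \calP_q$. If $\mu_1(g_1) \mu_2(g_2) > 0$, then the polynomials $h_1 g_1 / \mu_1(g_1)$ and $h_2 g_2 / \mu_2(g_2)$ are admissible for $M_{j+1}$, so
\[
\EXP_{\tilde\pi} \big( g_1(u) g_2(v) \big)^\theta \leq \frac{M_{j+1}}{\Phi} \big( \mu_1(g_1) \mu_2(g_2) \big)^\theta \leq (1 + \eta) \big( \mu_1(g_1) \mu_2(g_2) \big)^\theta .
\]
If $\mu_1(g_1) \mu_2(g_2) = 0$, both sides vanish. Hence Lemma~\ref{lem:collide} applies to $\tilde\pi$.

It remains to return to $\pi$. By \eqref{eq:dual} and $a^{1/\theta} \leq a$, we have $\Lnorm{\rho}{1/\theta} \leq 1/\Phi \leq 1/\lambda$. The event $V$ has probability at most $\tau$ under $\pi \times \pi$. Writing $\rho'$ for the density evaluated on the second pair, H\"older's inequality gives
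\[
\Big( \frac{\gamma}{12 C} \Big)^q \leq \EXP_{\pi \times \pi} \big[ \rho \rho' \mathbf{1}_V \big] \leq \lambda^{-2} \tau^{1 - \theta}.
\]
This says that $\lambda \leq \bar\tau$.
\end{proof}

\begin{remark}\label{rem:indep}
For arbitrary distributions of triples, Proposition~\ref{prop:score} has no analogue for $\ell_p$ unless $p$ is an even integer. Suppose it is not. By Descartes' rule of signs, the functions $1, t^2, \dots, t^{2k}, t^p$ are linearly independent on $\{1, \dots, k+2\}$. So some integer vector is orthogonal to all of them except the last. Reading its positive and negative entries as multiplicities, we get two vectors of the same length, with the same even power sums up to order $2k$ and with different $\ell_p$-norms. Tensor powers make the ratio of these norms as large as we wish. Scale so that the larger norm is $1$. Let $f$ be the identity, let $x = 0$, and let $y$ and $z$ be random signed permutations of the shorter and the longer vector. Then \eqref{eq:margin} always holds, with $\gamma = 1/2$ and any prescribed $C$. Yet $y$ and $z$ have the same moments up to order $2k$, so $\EXP(1 - S(x, y))_+ + \EXP S(x, z)_+ \geq 1$ for every polynomial $S$ of degree at most $2k$.
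\end{remark}

\subsection{PAC guarantees}

\begin{theorem}\label{thm:main}
Let the norm be $(q, r)$-regular, and let the coordinates of $f$ be polynomials of degree at most $\Delta$, nonnegative on the data if $q = 1$. Assume the $(C, \gamma, \tau)$-margin condition, with $C$ and $\eta$ as in \eqref{eq:params}. For $\epsilon, \delta \in (0, 1/2)$, run the algorithm with
\[
k = q \lceil 2\eta^{-1} \ln(10/\epsilon) \rceil, \qquad n = K_0 \cdot \big( (d+1)^{2k\Delta} + \log(1/\delta) \big)/\epsilon^2,
\]
where $K_0$ is a large absolute constant. Then with probability at least $1 - \delta$,
\[
\err(\hat h) \leq \epsilon + 5\nu + 9 \bar\tau,
\]
where $\bar\tau$ is defined in \eqref{eq:taubar}. The running time is polynomial in $n$ and in the bit length of the examples.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:score} with $\epsilon/10$ in place of $\epsilon$, some $S \in \calK$ has loss at most $\epsilon/5 + \bar\tau$. The function $S(f(x), f(y))$ has degree at most $k\Delta$ in each argument, so it equals $S_{G^*}(x, y)$ for some $G^*$.

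Call a sample \emph{clean} if \eqref{eq:margin} holds and its label agrees with $h^*$. A sample is clean with probability at least $1 - \tau - \nu$, and then $\hat y = y$. On any other sample, $(1 - S_{G^*}(x, \hat y))_+ \leq 1$, because $S \geq 0$ on $\Omega \times \Omega$. Hence the objective of \eqref{eq:lp} at $G^*$ has expectation at most
\[
\lambda_0 := \epsilon/5 + \bar\tau + \tau + \nu .
\]
By Markov's inequality, each run has optimal value at most $2\lambda_0$ with probability at least $1/2$. The selected run therefore has this property with probability at least $1 - \delta/2$. In that run, the empirical frequencies of $\hat S(x_i, \hat y_i) \leq 1/2$ and of $\hat S(x_{n+i}, y_{i1}) > 1/2$ sum to at most $4\lambda_0$.

These events are halfspaces in the features $\phi(x) \otimes \phi(y)$, whose number is at most $(d+1)^{2k\Delta}$. With probability at least $1 - \delta/2$, all such frequencies in all runs are accurate to within $\epsilon/10$. In that case,
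\begin{equation}\label{eq:two-errors}
\Pr\big( \hat S(x, \hat y) \leq 1/2 \big) + \Pr\big( \hat S(x, z) > 1/2 \big) \leq 4\lambda_0 + \epsilon/5 .
\end{equation}
On a clean sample where neither event occurs, $\hat h$ and $h^*$ both select $y$. Thus $\err(\hat h) \leq 4\lambda_0 + \epsilon/5 + \tau + \nu$. The claim follows from $\tau \leq \bar\tau$.
\end{proof}

Substituting \eqref{eq:qr} and \eqref{eq:params} gives the two statements of Theorem~\ref{thm:informal}. In both we take $d\geq2$ and omit factors polynomial in $\log(1/\delta)$ and the bit length.

\begin{corollary}
Consider the $\ell_p$-distance with $2 \leq p < \infty$. Let $q = 2\lfloor p/2 \rfloor$ and $c_p = (2q - p)/(8q) > 0$. There is a constant $C_p$ such that, under the $(C_p, \gamma, \tau)$-margin condition, representations of degree $\Delta$ are learnable with error $\epsilon + 5\nu + O(\gamma^{-q/2} \tau^{c_p})$ in time $d^{O(\Delta \gamma^{-2q} \log(1/\epsilon))}$.
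\end{corollary}

\begin{corollary}
Consider the $\ell_p$-distance with $1 \leq p < 2$. There is a constant $C_p$ such that, under the $(C_p/\gamma, \gamma, \tau)$-margin condition, nonnegative representations of degree $\Delta$ are learnable with error $\epsilon + 5\nu + O(\tau^{(2-p)/8}/\gamma)$ in time $d^{O(\Delta \gamma^{-4} \log(1/\epsilon))}$.
\end{corollary}

\subsection{Extension to multiple negative examples}

Inequality \eqref{eq:two-errors} uses one threshold for all anchors. The learned score can therefore be used, without retraining, to pick the positive from among $K$ independent negatives. By a union bound, it fails with probability at most $K(\epsilon + 5\nu + 9\bar\tau)$. Moreover, if the positive is identified in the training data, as in self-supervised learning, then \eqref{eq:lp} can be formed from positive pairs alone.

\section{Hardness for Signed Representations Below \texorpdfstring{$p = 2$}{p = 2}}\label{sec:hard}

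Fix $1 \leq p < 2$. The notation of this section is independent of that of Section~\ref{sec:alg}. We will construct a low-degree polynomial that takes nearly the same value on all members of a class, although any two members look independent to tests of much higher degree.

\subsection{A function of both low and high degree}

Let $\chi$ denote the product of all $n$ coordinates on $\{-1, 1\}^n$.

\begin{lemma}\label{lem:lowhigh}
For all $\alpha, \xi > 0$ there are $n \geq 1$, a function $g: \{-1,1\}^n \to \{-1, 1\}$ and real polynomials $P, P'$ of degree at most $\alpha n$ with $\Lnorm{g - P}{p} \leq \xi$ and $\Lnorm{\chi g - P'}{p} \leq \xi$.
\end{lemma}
\begin{proof}
Call a pair $0 < a < b < 1$ \emph{attainable} if for every $\xi > 0$ there are $n \geq 1$ and a $\pm1$-valued $g$ on $n$ bits that is within $\xi$ in $L_p$ both of a real function $P$ supported on levels at most $an$ and of a real function $R$ supported on levels at least $bn$. Since $P' = \chi R$ has degree at most $(1-b)n$, it suffices to find attainable pairs arbitrarily close to $(0, 1)$.

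\emph{One attainable pair.} Put $c = (2 - p)/36$, $a = 1/2 - c$ and $b = 1/2 - c/2$. For even $n$ and complex $\zeta$, let
\[
Z_\zeta(\omega) = \prod_{j=1}^n \frac{1 + \ii \zeta \omega_j}{\sqrt 2}.
\]
Then $Z_1$ takes values in $\{\pm 1, \pm \ii\}$, so $g = \operatorname{Re} Z_1 + \operatorname{Im} Z_1$ is $\pm 1$-valued, and it is enough to approximate $Z_1$. Its Fourier weight on level $j$ is $\binom nj 2^{-n}$. Deleting the levels below $bn$ therefore changes it by $o(1)$ in $L_2$, and hence in $L_p$. This provides $R$.

To find $P$, write $\zeta = \rho e^{\ii\varphi}$ with $1 < \rho \leq \sqrt2$, and let $w = 2\rho \sin\varphi / (1 + \rho^2)$. Then
\[
\Lnorm{Z_\zeta}{p}^{p/n} = \Big( \frac{1 + \rho^2}{2} \Big)^{p/2} \cdot \frac{(1 + w)^{p/2} + (1 - w)^{p/2}}{2}.
\]
All nonconstant terms in the power series of the last factor are nonpositive, so this factor is at most $1 - p(2-p) w^2/8$. As $w^2 \geq \frac89 \sin^2\varphi$, we obtain
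\begin{equation}\label{eq:Znorm}
\frac1n \ln \Lnorm{Z_\zeta}{p} \leq \frac12 \ln \frac{1 + \rho^2}{2} - 4c \sin^2 \varphi .
\end{equation}
Define
\[
H = \frac{1}{2\pi \ii} \oint_{|\zeta| = \rho} Z_\zeta \, \frac{\zeta^{-\lceil an \rceil} e^{cn(1 - \zeta^2)}}{\zeta - 1} \, d\zeta .
\]
Level $j$ of $Z_\zeta$ is $\zeta^j$ times level $j$ of $Z_1$. By Cauchy's formula, $H$ and $Z_1$ agree on all levels $j \geq \lceil an \rceil$, so $Z_1 - H$ has degree at most $an$. Also $\operatorname{Re}(1 - \zeta^2) \leq 1 - \rho^2 + 4\sin^2\varphi$. With \eqref{eq:Znorm}, this gives
\[
\Lnorm{H}{p} \leq \frac{\rho}{\rho - 1} \exp\Big( n \Big[ \frac12 \ln \frac{1 + \rho^2}{2} - a \ln \rho - c(\rho^2 - 1) \Big] \Big).
\]
The expression in brackets vanishes at $\rho = 1$ and has derivative $-c$ there. For a fixed $\rho$ slightly above $1$, it follows that $\Lnorm{H}{p} \to 0$ as $n\to\infty$. Thus $(a, b)$ is attainable.

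\emph{Two closure properties.} Multiplication by $\chi$ shows that $(1 - b, 1 - a)$ is attainable whenever $(a, b)$ is. We claim that $(a_1 a_2, b_1 b_2)$ is attainable whenever $(a_1, b_1)$ and $(a_2, b_2)$ are. Fix a witness $(g_1, P_1, R_1)$ on $n_1$ bits with error $\xi/2$, and take a witness $(g_2, P_2, R_2)$ with error $\xi'$. Since $\EXP R_2 = 0$, we have $|\EXP g_2| \leq \xi'$. Changing at most a $\xi'/2$ fraction of its values makes $g_2$ balanced, with new error $\xi'' \leq \xi' + 2(\xi'/2)^{1/p}$. On $n_1$ disjoint blocks of variables, set
\[
g = g_1(g_2, \dots, g_2), \qquad P = P_1(P_2, \dots, P_2), \qquad R = R_1(R_2, \dots, R_2),
\]
using the multilinear forms of $P_1$ and $R_1$. Then $P$ and $R$ are supported on the required levels. By independence of the blocks, a product of at most $n_1$ copies of $P_2$ is within $(1 + \xi'')^{n_1} - 1$ in $L_p$ of the corresponding product of copies of $g_2$. Since $g_2$ is balanced,
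\[
\Lnorm{g - P}{p} \leq \frac{\xi}{2} + \big( (1 + \xi'')^{n_1} - 1 \big) \sum_I |\widehat{P_1}(I)| .
\]
This is at most $\xi$ when $\xi'$ is small. The same argument applies to $R$.

\emph{Amplification.} We alternate the two operations, as in the amplification of monotone formulas \cite{valiant}. They show that $(1 - (1 - a^j)^m, 1 - (1 - b^j)^m)$ is attainable for all $j, m \geq 1$. With $m = \lceil (ab)^{-j/2} \rceil$ and $j \to \infty$, we have $m a^j \to 0$ and $m b^j \to \infty$, so these pairs tend to $(0, 1)$.
\end{proof}

\subsection{Classes whose members look independent}

The next lemma cancels correlations on an event of probability $O(1/N)$, where the relevant sums have size about $\sqrt N$. Such an event is negligible in $L_p$ exactly when $p < 2$.

\begin{lemma}\label{lem:ternary}
For integers $J, K \geq 2$ and $\xi > 0$, there are $N$ and a joint distribution of a uniform sign $s$ and vectors $t^1, \dots, t^K \in \{-1, 0, 1\}^N$ such that:
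\begin{enumerate}
\item $\Lnorm{\sum_j t^a_j - s}{p} \leq \xi$ for every $a$;
\item for $a \neq a'$, every nonempty product of fewer than $J$ distinct entries of $(t^a, t^{a'})$ has mean zero.
\end{enumerate}
\end{lemma}
\begin{proof}
By the invertibility of Vandermonde matrices, there are reals $c_1, \dots, c_J$ such that $\sum_l c_l l^j$ equals $1$ for $j = 1$ and $0$ for all other $0 \leq j < J$. For $t \in \{-1, 1\}^N$, consider the combination of Riesz products
\[
\psi(t) = \sum_{l=1}^J c_l \operatorname{Im} \prod_{j=1}^N \Big( 1 + \frac{\ii l t_j}{\sqrt N} \Big).
\]
It agrees with $N^{-1/2} \sum_j t_j$ on all levels below $J$. Moreover, $|\psi| \leq B := \sum_l |c_l| e^{l^2/2}$, a bound that does not depend on $N$.

We mix two distributions. In the first, $t^a$ is $s$ times a uniformly random standard basis vector, chosen independently for each $a$. Among the products in the second claim, only those of the form $t^a_j t^{a'}_{j'}$ have nonzero mean, and their mean is $1/N^2$. In the second distribution, $(t^1, \dots, t^K)$ is independent of $s$ and has density
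\[
1 - (KB)^{-2} \sum_{a < a'} \psi(t^a) \psi(t^{a'})
\]
with respect to the uniform distribution on $\{-1, 1\}^{KN}$. Here each $t^a$ is uniform. Again only the products $t^a_j t^{a'}_{j'}$ have nonzero mean, and now their mean is $-1/(K^2 B^2 N)$.

Give the second distribution weight $\beta = K^2 B^2 / (N + K^2 B^2)$. The two contributions then cancel. Furthermore, $\EXP |\sum_j t^a_j - s|^p \leq \beta (N + 1)^{p/2}$, which tends to $0$ as $N \to \infty$.
\end{proof}

The magnitudes $|t^a_j|$ still reveal the correlation. We now hide them behind a long parity.

\begin{proposition}\label{prop:class}
For integers $J, K \geq 2$ and $\xi \in (0, 1)$, there are integers $L, m \geq 1$, a polynomial $F$ of degree at most $2m$ on $\{-1, 1\}^L$, and a joint distribution of a uniform sign $s$ and $\omega^1, \dots, \omega^K \in \{-1, 1\}^L$ such that:
\begin{enumerate}
\item $\Lnorm{F(\omega^a) - s}{p} \leq 2\xi$ for every $a$;
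\item for $a \neq a'$, any set of fewer than $Jm$ bits of $(\omega^a, \omega^{a'})$ is uniformly distributed.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $N$ and $(s, t^1, \dots, t^K)$ from Lemma~\ref{lem:ternary}. Then take $n, g, P, P'$ from Lemma~\ref{lem:lowhigh} with $\alpha = 1/J$ and error $\xi' = \xi/(5N)$, and let $m = \lfloor n/J \rfloor$. We have $m \geq 1$. Otherwise $P$ and $P'$ would be constant, and $\chi = g \cdot \chi g$ would be constant outside a set of measure $2\xi' < 1/2$.

Let $\chi'$ be the product of $m$ new bits. On these $n + m$ bits, define
\[
T^* = \chi' g \, (1 + \chi)/2 \in \{-1, 0, 1\}, \qquad T = \chi' (P + P')/2 .
\]
Then $T$ has degree at most $2m$ and $\Lnorm{T - T^*}{p} \leq \xi'$. Because of the factor $\chi'$, the function $T^*$ is supported on levels at least $m$. For $t \in \{-1, 0, 1\}$, let $\mu_t$ be the uniform distribution conditioned on $T^* = t$. Its density is
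\begin{equation}\label{eq:mut}
1 + (2t^2 - 1) \chi + 2 t \, T^*.
\end{equation}
This is at most $4$, so $T$ is within $4\xi'$ of $t$ in $L_p(\mu_t)$.

Let $\omega^a$ consist of $N$ blocks of $n + m$ bits. Given $(s,t^1, \dots, t^K)$, draw all blocks independently, with block $j$ of $\omega^a$ drawn from $\mu_{t^a_j}$. Let $F$ be the sum of $T$ over the blocks. Then $\Lnorm{F(\omega^a) - s}{p} \leq \xi + 4N\xi' \leq 2\xi$.

The density of $(\omega^a, \omega^{a'})$ is the expectation of a product of $2N$ factors \eqref{eq:mut} on disjoint variables. Expand this product. A term that contains a copy of $\chi$ is supported on levels at least $n \geq Jm$. A term that contains $J$ or more copies of $T^*$ is also supported on levels at least $Jm$. Every other nonconstant term has coefficient zero, by Lemma~\ref{lem:ternary}.
\end{proof}

\subsection{The statistical query lower bound}

\begin{theorem}\label{thm:hard}
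Fix $1 \leq p < 2$, $C \geq 1$, $\epsilon \in (0, 1/2)$ and an integer $A \geq 1$. For infinitely many $d$ there is a finite family of noiseless latent-class problems on $\{-1, 1\}^d$ with the following properties.
\begin{enumerate}
\item Each problem has a linear representation that satisfies the $(C, 1/4, \exp(-d^{\Omega(1)}))$-margin condition under the $\ell_p$-distance.
\item Let an SQ algorithm make at most $d^A$ queries of tolerance $d^{-A}$ to a uniformly random problem of the family. With probability at least $1 - 2d^{-A}$, there are valid answers on which its output has error at least $1/2 - \epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:class} with $J = 84A$, $K = \lceil 1/\epsilon \rceil$ and $\xi = 1/(48(C+1))$. Keep the resulting objects fixed, and let $M$ be a large integer. We hide each relevant bit among $M$ bits, as in the pattern matrices of \cite{sherstov}, and then use Parseval's identity as in \cite{bfjkmr}.

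\emph{The family.} An example is determined by an array $X \in \{-1, 1\}^{M \times L \times M}$, whose first index we call the row. Its feature vector $x$ lists, for each row, all multilinear monomials of degree at most $2m$ in the bits of that row. For large $M$, the number of features satisfies $M \leq d \leq M^{4m}$. A problem is indexed by a secret $\sigma \in [M]^{M \times L}$, which selects the bits $\omega_i(X) = (X_{i, l, \sigma_{il}})_{l \in [L]}$ of row $i$. The map
\[
f(x) = \frac{1}{2 M^{1/p}} \big( F(\omega_i(X)) \big)_{i \in [M]}
\]
is linear in $x$.

A class is the uniform distribution on a list of $K$ arrays $X^1, \dots, X^K$. To draw a class, sample $(s_i, \omega_i(X^1), \dots, \omega_i(X^K))$ from Proposition~\ref{prop:class} independently for each row $i$, and let all other bits be uniform and independent. Then condition on the event that
\begin{equation}\label{eq:good}
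\frac1M \sum_{i=1}^M |F(\omega_i(X^a)) - s_i|^p \leq (4\xi)^p \qquad \text{for all } a \in [K].
\end{equation}
By Hoeffding's inequality, this event has probability $1 - e^{-\Omega(M)}$.

\emph{The margin.} By \eqref{eq:good}, all members of a class are mapped to within $2\xi$ of the center $(s_i)_i/(2M^{1/p})$, which has norm $1/2$. So all embeddings have norm at most $1$, and positives are within $4\xi$ of their anchors. The centers of two independent classes differ in at least $M/3$ coordinates, except with probability $e^{-\Omega(M)}$. When they do, the negative is at distance at least $1/3 - 4\xi = 4C\xi + 1/4$ from the anchor. This proves the first property.

\emph{One query.} Define a reference distribution, which does not involve $\sigma$, as follows. The arrays $X$ and $Z$ of the anchor and the negative are uniform and independent. The array $Y$ of the positive equals $X$ with probability $1/K$, and is a fresh uniform array otherwise. The two candidates are listed in random order, and the label points to $Y$. We claim that every fixed query $Q$ satisfies
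\begin{equation}\label{eq:query}
\EXP_\sigma \big| \EXP_{\text{problem } \sigma} Q - \EXP_{\text{reference}} Q \big| \leq 8^L M^{1 - Jm/6} + e^{-\Omega(M)} \leq d^{-3A}.
\end{equation}
The second inequality holds for large $M$, since $Jm/6 = 14Am$ and $d \leq M^{4m}$.

For the first inequality, at a cost of $e^{-\Omega(M)}$ we may assume that the label points to $Y$ and drop the conditioning on \eqref{eq:good}. After averaging over the order of the candidates, $Q$ becomes a function of $(X, Y, Z)$ that is bounded by $1$. Fix the positions of $X$, $Y$ and $Z$ in the lists of their classes. The $M$ rows are then independent.

Suppose first that $X$ and $Y$ have different positions. By Proposition~\ref{prop:class}, row $i$ of $(X, Y, Z)$ has density $1 + \sum_I c_I \chi_{I, \sigma_i}$ with respect to the uniform distribution. Here $I$ ranges over the subsets of $\{X, Y, Z\} \times [L]$ of size at least $Jm$, the coefficients satisfy $|c_I| \leq 1$, and $\chi_{I, \sigma_i}$ is the product of the selected bits indexed by $I$. As $\sigma_i = (\sigma_{il})_l$ varies, $\chi_{I, \sigma_i}$ is uniformly distributed over at least $M^{|I|/3}$ distinct characters. By Parseval's identity and Cauchy--Schwarz, every function $Q'$ of this row that is bounded by $1$ and does not depend on $\sigma_i$ satisfies
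\[
\EXP_{\sigma_i} \big| \EXP_{\text{uniform}} [Q' \chi_{I, \sigma_i}] \big| \leq M^{-Jm/6}.
\]
Now replace the rows by uniform ones, one at a time. In step $i$, the average of $Q$ over the other rows is such a function $Q'$. There are at most $8^L$ sets $I$, so each step changes the mean of $Q$ by at most $8^L M^{-Jm/6}$ on average over $\sigma$.

If $X$ and $Y$ have the same position, which happens with probability $1/K$, then $Y = X$ and the same argument applies to $(X, Z)$. This proves \eqref{eq:query}.

\emph{All queries.} Fix the random bits of the algorithm and answer each query with its mean under the reference distribution. The resulting queries and output $\hat h$ do not depend on $\sigma$. Regard the indicator of $\hat h \neq b$ as one more query. By \eqref{eq:query}, Markov's inequality and a union bound, with probability at least $1 - 2d^{-A}$ over $\sigma$ all these reference means are within $d^{-A}$ of the true means. In that case the answers are valid. Under the reference distribution, the label is independent of the instance when $Y$ is fresh. Hence
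\[
\err(\hat h) \geq \frac12 \Big( 1 - \frac1K \Big) - d^{-A} \geq \frac12 - \epsilon
\]
for large $d$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

Independent sampling of negatives is a computational resource. With it, one convex program learns linear and polynomial representations under every $\ell_p$-distance with $2 \leq p < \infty$, and under every $\ell_p$-distance with $p<\infty$ if the representation is nonnegative. This holds even though most of these distances have no useful polynomial approximation. For signed representations and $p < 2$, the problem is hard for SQ algorithms even with latent classes.

Several questions remain. Can the dependence on $1/\epsilon$ be made polynomial at a fixed margin? Can $C_p$ be lowered to $1$, so that an additive margin suffices? Is the $\ell_3$-distance efficiently learnable at constant margin from arbitrary triples? Remark~\ref{rem:indep} rules out our hinge-loss program there, but not other algorithms. Our learner outputs a score, and we do not know whether one can efficiently output a matrix $W$ instead. Finally, it would be valuable to base Theorem~\ref{thm:hard} on a standard cryptographic assumption, so that it applies to all efficient algorithms.

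\end{document}
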